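# How many moments determine the largest singular value of a product of Gaussian matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $m\ge1$ and let $\mathbf W=\mathbf W_1\cdots\mathbf W_m$ be a product of real $n\times n$ matrices with centred Gaussian entries of variance $1/n$. If all entries are independent, then $s_1^2(\mathbf W)\to u_m:=(m+1)^{m+1}/m^m$ almost surely. The proof in [NN24] uses moments of order $k=\lceil w\log n\rceil$. We determine how much such moments can give.

Assume only that any $2k$ entries from each factor are jointly independent. For $z>u_m$, the largest possible value of $\mathbb P(s_1^2(\mathbf W)\ge z)$ is $1-o(1)$ if $\lambda<1$, $n^{1-\lambda+o(1)}$ if $1\le\lambda<2$, and $n^{-\lambda+o(1)}$ if $\lambda>2$. Here $\lambda=w\log\rho_m(z)$ for an explicit rate $\rho_m$, which exceeds the Chebyshev rate when $m\ge2$.

If instead $m\geq2$ and the factors are independent and orthogonally invariant, with Gaussian moments up to degree $2k$, then almost sure convergence to $u_m$ is guaranteed exactly when $w\ge2/\log m$.

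## 1 Introduction

Moments of fixed order determine the bulk of the spectrum of a random matrix, but they miss a single outlier. Since Geman [Gem80], outliers have been excluded by letting the order grow logarithmically with the dimension. Such an argument looks at few entries at a time, so it survives under limited independence, as observed by Lovett and Sodin [LS07] and by Alon and Nussboim [AN08]. In the other direction, [BHJK25] constructs two invariant ensembles with close low-degree moments and different top eigenvalues. Those ensembles are not Gaussian, and the gap is polynomially small.

For a product of $m$ independent Gaussian matrices, the squared singular values follow the Fuss–Catalan law $\mu_m$ on $[0,u_m]$ [PZ11]. The edge fluctuations are known for complex [LWZ16] and real [GOE26] entries. Nait Saada and Naderi [NN24] gave a short proof that $\varlimsup s_1^2(\mathbf W)\le z$ for each $z>u_m$, using the moment of order $k_n=\lceil w\log n\rceil$ with $w>3/\log(z/u_m)$. We know of no earlier lower bound on the order needed for a product.

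In this work we show that the optimal constant is $2/\log\rho_m(z)$. Below it, we construct factors with exactly Gaussian entries and all the relevant mixed moments, whose product exceeds $z$ infinitely often. We also find the extremal tail exponent, which jumps at this constant. For one factor, $\rho_1$ is the growth rate of the Chebyshev polynomials. For several factors that rate is not optimal, and our test function uses all the partial products. A second theorem treats independent invariant factors. There, once $m\ge2$, a finite $w$ already locates the edge exactly.

The upper bound uses non-backtracking polynomials and diagram counting, in the spirit of [FS10]. The lower bound plants a rank-one spike, as in [BN12], but adapts it to the neighbouring factors. We hide the spike by a polynomial perturbation with prescribed cumulants, an idea going back to Cornish and Fisher (see [Dav14]). The main task is to do this for cumulants of growing order with no exponential loss. The final passage to exact independence follows O'Donnell and Zhao [OZ18].

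## 2 Theorems and Their Proofs

Call $(\mathbf W_1,\dots,\mathbf W_m)$ *$k$-Gaussian* if, whenever $2k$ entries are selected from each matrix, the $2km$ selected entries are independent centred Gaussians of variance $1/n$. For $z>u_m$, define $\theta>m$ and $\rho_m(z)>1$ by
$$z=\frac{(1+\theta)^{m+1}}{\theta^m},\qquad \rho_m(z)^2=1+\frac{(\theta+1)(\theta-m)}{\lfloor (m+1)^2/4\rfloor}.$$

**Theorem 1.** *Fix $m\ge1$, $z>u_m$ and $w>0$. Put $k_n=\lceil w\log n\rceil$ and $\lambda=w\log\rho_m(z)$. Taking the supremum over $k_n$-Gaussian tuples,*
$$\sup\mathbb P\big(s_1^2(\mathbf W)\ge z\big)=\begin{cases}1-o(1),&\lambda<1,\\ n^{1-\lambda+o(1)},&1\le\lambda<2,\\ n^{-\lambda+o(1)},&\lambda>2.\end{cases}\tag{1}$$
*If $\lambda>2$, every sequence of such tuples has $\varlimsup s_1^2(\mathbf W)\le z$ almost surely. If $\lambda<2$, some sequence has $\varlimsup s_1^2(\mathbf W)>z$ almost surely.*

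Since $\rho_m(z)\to1$ as $z\downarrow u_m$, no finite $w$ forces convergence to $u_m$ in this class. The next class behaves differently.

**Theorem 2.** *Fix $m\ge2$, and let $z,w,k_n$ be as above. Consider independent factors, each invariant in law under left and right orthogonal multiplication. Assume that the entries of each factor have the joint moments of independent centred Gaussians of variance $1/n$ up to degree $2k_n$. Over this class, (1) holds with $\lambda=w\log\theta$. Every sequence in the class satisfies $s_1^2(\mathbf W)\to u_m$ almost surely if and only if $w\ge2/\log m$.*

Throughout, $k=k_n$, $\psi=1/\theta$, and $n$ is large. The constants $c,C>0$ do not depend on $n$. For $i+j=m+1$ we have
$$\frac{(\theta+1-i)(\theta+1-j)}{ij}=1+\frac{(\theta+1)(\theta-m)}{ij}\ \ge\ \rho_m(z)^2,\tag{2}$$
with equality when $i=\lfloor (m+1)/2\rfloor$.

### Proof of Theorem 1

Step 1 is a counting estimate used for both bounds. Step 2 proves the upper bound, and Steps 3–6 construct the examples.

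**Step 1: counting Wick pairings.** Draw a product of $q$ traces as $q$ discs, with one *leg* for each of the $d$ matrix entries. The arcs between legs, called *corners*, represent summation indices. They are coloured by the space in which the index lives, so the two corners beside a leg have different colours. Suppose that $v$ corners are marked.

A *gluing* joins $\beta$ disjoint pairs of legs by bands, possibly twisted, whose sides link corners of equal colour. A *face* is a boundary component with no unpaired leg. Let there be $f$ faces, $q'$ other boundary components and $q_0$ connected components. With $s=\beta-f$, Euler's formula gives
$$q+q'-s\le2q_0.\tag{3}$$

We only consider gluings in which any face with a single corner has that corner marked. A face is *thin* if it has exactly two corners, both unmarked. Thin faces link the bands into paths and cycles, which we call open and closed *strips*. A closed strip forms a whole component with no marked corner.

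Counting sides of bands gives $2\beta\ge3f-f_{\rm thin}-2v$. Hence
$$\#\{\text{open strips}\}=\beta-f_{\rm thin}\le3s+2v.\tag{4}$$
A strip is determined by its first band (with its twist), a direction and a length, which leaves fewer than $d^3$ choices. So, on given uncoloured discs, at most $d^{3S}$ gluings have $S$ or fewer strips.

**Step 2: the upper bound.** Fix $1<\rho<\rho_m(z)$. We construct a polynomial $F_k\ge\mathbf 1\{s_1^2(\mathbf W)\ge z\}$, of degree at most $2k$ in each factor, such that for fully independent Gaussian entries
$$\mathbb EF_k\le k^Cn\rho^{-k},\qquad \operatorname{Var}F_k\le k^C\rho^{-2k}.\tag{5}$$

Consider walks on the path $\{0,\dots,m\}$. The step $i+$ goes from $i-1$ to $i$ and carries $\mathbf W_{i+}=\mathbf W_i$. Its reverse $i-$ carries $\mathbf W_{i-}=\mathbf W_i^\top$. Write $\bar e$ for the reverse of a step $e$, and call two consecutive steps $e\bar e$ a *turn*.

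Put $a=\sqrt{1+\psi}$ and $b=\sqrt\psi$. The weight $\omega(\gamma)$ of a walk has a factor $b$ for each turn and a factor $a$ for each other pair of consecutive steps. Let $\gamma^-$ be $\gamma$ without its last step, and define
$$U_\emptyset=I,\qquad U_{\gamma e}=U_\gamma\mathbf W_e-\mathbf 1\{\gamma e\text{ ends in a turn}\}\,U_{\gamma^-}.$$

Suppose first that $s_1^2(\mathbf W)=z$, so that $s_1=a^{m+1}/b$. Let $y_{m+}$ and $y_{1-}$ be the right and left singular vectors. For $1\le i<m$, put
$$y_{i+}=a^{-1}\mathbf W_{i+1}y_{(i+1)+},\qquad y_{(i+1)-}=a^{-1}\mathbf W_i^\top y_{i-}.$$
Then $\mathbf W_1y_{1+}=(a^2/b)y_{1-}$ and $\mathbf W_m^\top y_{m-}=(a^2/b)y_{m+}$. Set $x_e=\mathbf W_ey_e-by_{\bar e}$. Since $a^2-b^2=1$,
$$y_e=bx_{\bar e}+ax_{e'},$$
where $e'$ continues $e$ in the same direction. The last term is absent at the ends of the path.

For a walk $\gamma$ with last step $e$, let
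$$M(\gamma)=\omega(\gamma)\big(U_\gamma y_e-bU_{\gamma^-}y_{\bar e}\big).$$
The preceding identity shows that $M(\gamma)$ is the sum of $M$ over the one-step extensions of $\gamma$. Therefore $x_e=M(e)$ is the sum of $M(\gamma)$ over the walks that start with $e$ and are stopped as soon as some edge has been crossed $k$ times.

Group the stopped walks into $O(k^2)$ classes $G$ by first step, last step, length and number of turns. The weight is constant on each class. As $0<\max|y_e|\le3\max|x_e|$, Cauchy–Schwarz gives
$$1\le F_k:=Ck^2\sum_G\omega(G)^2\Big(\Big\|\sum_{\gamma\in G}U_\gamma\Big\|_F^2+\Big\|\sum_{\gamma\in G}U_{\gamma^-}\Big\|_F^2\Big).$$
If $s_1^2>z$, the same argument applies with a smaller $\psi$. The weights increase with $\psi$, so $F_k\ge1$ in that case too.

To prove (5), let $N_i(\gamma)$ count the crossings of the $i$-th edge. We claim that
$$\sum_\gamma\omega(\gamma)^2\rho^{N_i(\gamma)}<\infty.\tag{6}$$
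Let $Q_r$ be the total squared weight of the walks that cross an edge having $r$ further edges beyond it, and end on first crossing back. Summing over successive excursions gives $Q_0=\psi$ and, for $1\le r<m$,
$$Q_r=\psi+\frac{(1+\psi)^2Q_{r-1}}{1-\psi Q_{r-1}}=\frac{r+1}{\theta-r}.$$
Crossings of the $i$-th edge are separated alternately by excursions of weight $Q_{i-1}$ and $Q_{m-i}$. By (2), $\rho^2Q_{i-1}Q_{m-i}<1$. This proves (6) for walks that begin and end on that edge. Every walk extends to such a walk by at most $2m$ steps, so (6) follows.

We now bound the $q$-th cumulant, $q\in\{1,2\}$, of one squared norm in $F_k$. Let $i$ be the last edge of its class. The squared norm is a sum of traces $\operatorname{tr}U_\gamma U_{\gamma'}^\top$. In each trace, mark the two corners where the walks meet.

The matrix $U_\gamma$ is the alternating sum of the products obtained by deleting disjoint turns, and each Wick-paired turn contributes $I$. By inclusion–exclusion, the cumulant is therefore a sum of $n^{-s}$ over connected gluings of all legs with no unmarked one-corner face. By (3) and (4), $s\ge q-2$ and there are $S\le3s+8$ strips, all open.

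Fix the lengths of the walks and the uncoloured gluing. The two sides of a strip carry the same walk $\eta$, up to reversal, and these $S$ walks determine the original ones. Moreover $\sum_\eta N_i(\eta)\ge q(k-1)$ and $\omega(G)^{2q}\le C^S\prod_\eta\omega(\eta)^2$. By (6), the sum over the walks is at most $C^S\rho^{-qk}$. The weighted cumulant is thus at most
$$k^C\rho^{-qk}\sum_{s\ge q-2}n^{-s}(Ck)^{9s}\le k^{C'}n^{2-q}\rho^{-qk}.$$
Adding means and standard deviations over the classes proves (5).

For a $k$-Gaussian tuple, $\mathbb EF_k$ has its Gaussian value. Hence $\mathbb P(s_1^2\ge z)\le k^Cn\rho^{-k}$.

If $w\log\rho>2$, use $F_{\lfloor k/2\rfloor}$ instead. Its mean and variance both have their Gaussian values, and its mean tends to zero. Chebyshev's inequality then gives $\mathbb P(s_1^2\ge z)\le k^C\rho^{-k}$. Letting $\rho\uparrow\rho_m(z)$ proves the upper bounds in (1).

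**Step 3: prescribing cumulants.** Let $\Sigma_1,\Sigma_2$ be positive semidefinite, with $\operatorname{tr}\Sigma_1^2=\operatorname{tr}\Sigma_2^2=n$ and operator norms at most a constant $B\ge1$. A *loop* is a function of $t\in\mathbb R^{n\times n}$ of the form
$$n^{-j}\operatorname{tr}\big(\Sigma_1^{a_1}t\,\Sigma_2^{a_2}t^\top\cdots\Sigma_1^{a_{2j-1}}t\,\Sigma_2^{a_{2j}}t^\top\big),$$
with $j$ and all $a_l$ positive integers. A *monomial* is a product of $q\ge1$ loops. Its *excess* $E$ is the sum of $a_l-1$ over its corners.

Given $\Lambda\ge1$, assign this monomial the weight $\Lambda^{q-2}B^E$. For a linear combination $\varphi$ of monomials, let $\|\varphi\|_\Lambda$ be the infimum of $\sum|\text{coefficient}|\cdot\text{weight}$ over its representations.

Put $J=2\lceil\log^4n\rceil$. On the finite-dimensional space of combinations of degree at most $J$, $\|\cdot\|_\Lambda$ is a norm, because evaluation at any fixed $t$ is bounded by a multiple of it. Let $Z$ have independent standard Gaussian entries.

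**Lemma.** *Fix $\delta>0$ and $B$. Let $n^\delta\le\Lambda\le n^{1-\delta}$, and let $K$ have degree at most $J$ and $\|K\|_\Lambda\le n^{-\delta}$. For $n\ge n_0(\delta,B)$, there is a polynomial map $V$ with $\mathbb E\|V(Z)\|_F^2\le n^{2-\delta}$ such that the formal series $\log\mathbb Ee^{\langle t,Z+V(Z)\rangle}$ equals $\frac12\|t\|_F^2+K(t)$ through degree $J$.*

*Proof.* Write ${:}\varphi{:}$ for the Wick ordering of $\varphi$, characterised by $\mathbb E\,{:}\varphi{:}(Z+t)=\varphi(t)$. We take $V=\nabla{:}\varphi{:}$. Let $\kappa_r(\varphi_1,\dots,\varphi_r)(t)$ be the joint cumulant of the variables $\langle t,\nabla{:}\varphi_l{:}(Z+t)\rangle$. Shifting $Z$ by $t$ gives
$$\log\mathbb Ee^{\langle t,Z+V(Z)\rangle}=\tfrac12\|t\|_F^2+\mathcal D\varphi+\sum_{r\ge2}\frac{\kappa_r(\varphi,\dots,\varphi)}{r!},$$
where $\mathcal D$ multiplies each homogeneous part by its degree. Every term of $\kappa_r$ has degree at least $r$.

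We claim that, for $2\le r\le J$ and arguments of degree at most $J$,
$$\|\kappa_r(\varphi_1,\dots,\varphi_r)\|_\Lambda\le J^{7r}\prod_l\|\varphi_l\|_\Lambda.\tag{7}$$
It suffices to prove this for monomials, with their weights on the right. Suppose they have $q$ loops, $d\le J^2$ legs and excess $E$ in total.

Apply the diagram formula for Wick products [Jan97]. We first reserve one leg in each monomial, in at most $J^r$ ways. We then sum over gluings of some of the other legs that connect all $r$ monomials and have no band within a monomial. Unpaired legs carry $t$, so each gluing gives a multiple of a monomial with $q'$ loops.

Each band contributes $1/n$. Each face has at least two corners. If its exponents add up to $a$, it contributes $\operatorname{tr}\Sigma_1^a$ or $\operatorname{tr}\Sigma_2^a$, and both are at most $nB^{a-2}$. Since the total exponent is conserved, the new excess plus the sum of $a-2$ over the faces equals $E+2s$.

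Connectedness gives $g:=q-q_0-r+1\ge0$. By (3), the norm of the term, divided by the product of the original weights, is at most
$$(B^2/n)^s\Lambda^{q'-q+2r-2}\le(B^2\Lambda/n)^s\Lambda^{-2g}.$$
By (4), there are at most $3s$ open strips, so $s\ge0$. A closed strip is a component containing at least two loops, so there are at most $q-q_0=g+r-1$ closed strips. The sum of the ratios is therefore at most
$$J^{r}J^{6(r-1)}\sum_{s,g\ge0}\Big(\frac{B^2\Lambda J^{18}}n\Big)^s\Big(\frac{J^6}{\Lambda^2}\Big)^g\le J^{7r},$$
which proves (7).

Let $[\cdot]_{\le J}$ denote truncation in degree. By (7), the map
$$\varphi\mapsto\mathcal D^{-1}\Big(K-\sum_{r=2}^J\frac{[\kappa_r(\varphi,\dots,\varphi)]_{\le J}}{r!}\Big)$$
is a contraction of the ball of radius $n^{-\delta}$ into itself. Its fixed point gives the required cumulants.

Finally, $V$ is odd, hence centred, and $\operatorname{Var}\langle t,V(Z)\rangle$ is the quadratic part of $\kappa_2(\varphi,\varphi)$. A quadratic loop is at most $B^2\Lambda n^{-1}\|t\|_F^2$ times its weight. By (7), each entry of $V(Z)$ has variance at most $n^{-\delta}$. ∎

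**Step 4: a spike adapted to the other factors.** From now on, fix $\rho>\rho_m(z)$, $i=\lfloor(m+1)/2\rfloor$ and $j=m+1-i$. Let all factors except the $i$-th be fully independent Gaussian matrices, independent of $Z$. Put
$$L=\mathbf W_1\cdots\mathbf W_{i-1},\qquad R=\mathbf W_{i+1}\cdots\mathbf W_m,\qquad P_1=L^\top L,\qquad P_2=RR^\top.$$
We use that independent real Gaussian matrices are asymptotically free and that the norms of their products converge [Sch05].

The Fuss–Catalan equation says that, for $0\le r\le m$, with $\mu_0=\delta_1$ and $\zeta=(1+\psi)^{r+1}/\psi$,
$$\int\frac x{\zeta-x}\,d\mu_r=\psi,\qquad\int\Big(\frac x{\zeta-x}\Big)^2d\mu_r=\frac{(r+1)\psi}{\theta-r}.\tag{8}$$
The second identity follows by differentiating the first in $\psi$.

Set $\zeta_1=(1+\psi)^i/\psi$, $\zeta_2=(1+\psi)^j/\psi$ and $g_l(x)=x/(\zeta_l-x)$. Let $\Sigma_l$ be the positive multiple of $g_l(P_l)$ with $\operatorname{tr}\Sigma_l^2=n$. The point $\zeta_l$ lies beyond the limiting spectrum of $P_l$. So, with probability $1-o(1)$, $L$ and $R$ have bounded norm and the hypotheses of Step 3 hold with a fixed $B$. We define $\mathbf W_i$ conditionally on the other factors on this event. Off the event, we take it to be an independent Gaussian matrix.

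Let $\mathcal H(X)$ be the symmetric $2n\times2n$ matrix with off-diagonal block $LXR/\sqrt n$ and zero diagonal blocks. Put $\mathcal G=(\sqrt z-\mathcal H(Z))^{-1}$, which has bounded norm with probability $1-o(1)$. Given $L,R,Z$, draw $u\sim\mathcal N(0,\Sigma_1)$ and $v\sim\mathcal N(0,\Sigma_2)$ independently, and put
$$p_1=(Lu,0)/\sqrt n,\qquad p_2=(0,R^\top v)/\sqrt n.$$

We need Biane's subordination theorem [Bia98]: if $x,y$ are free, positive and non-zero, and $z$ is large, then the conditional expectation of $z(z-x^{1/2}yx^{1/2})^{-1}$ given $x$ is $\zeta(\zeta-x)^{-1}$, for a scalar $\zeta$ tending to infinity with $z$.

With $Y=ZRR^\top Z^\top/n$, we have
$$L^\top\mathcal G_{11}L=\sqrt z\,P_1^{1/2}\big(z-P_1^{1/2}YP_1^{1/2}\big)^{-1}P_1^{1/2}.$$
Apply the theorem to the limits of $P_1$ and $Y$. Taking traces and using (8) identifies $\zeta$ as $\zeta_1$. Hence, in probability, for $g$ continuous near the support of $\mu_{i-1}$,
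$$\frac1n\operatorname{tr}\big(g(P_1)L^\top\mathcal G_{11}L\big)\to\frac{\zeta_1}{\sqrt z}\int g\,g_1\,d\mu_{i-1}.\tag{9}$$
The formula extends from large $z$ to all $z>u_m$, because the free limit of the left side and the right side are both analytic in $\psi\in(0,1/m)$. The same reasoning applies to $R\mathcal G_{22}R^\top$.

Gaussian quadratic forms concentrate, so $p_1^\top\mathcal Gp_2\to0$ and $p_l^\top\mathcal Gp_l\to\alpha_l>0$. Since $\zeta_1\zeta_2=z/\psi$, equations (2), (8) and (9) give
$$\alpha_1\alpha_2=\sqrt{\frac{ij}{(\theta+1-i)(\theta+1-j)}}=\frac1{\rho_m(z)}.$$

For any $V$ supplied by the Lemma, define
$$X_1=Z+V(Z)+\sqrt{\rho/n}\;uv^\top.$$
Test $\mathcal H(X_1)$ on the vector $\xi=\mathcal G(p_1/\sqrt{\alpha_1}+p_2/\sqrt{\alpha_2})$, whose length is bounded with probability $1-o(1)$.

Given $L,R,Z$, the contribution of $V$ is a Gaussian quadratic form. Its mean absolute value is at most $C\|V(Z)\|_F/n$, which tends to zero in probability. Thus
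$$\xi^\top(\mathcal H(X_1)-\sqrt z)\,\xi\to2\sqrt{\rho\alpha_1\alpha_2}-2>0.$$
It follows that, for some $c_0>0$,
$$\mathbb P\big(s_1(LX_1R/\sqrt n)\ge\sqrt z+c_0\big)\to1.\tag{10}$$

**Step 5: hiding the spike.** Let $T_l(t)=n^{-l}\operatorname{tr}[(\Sigma_1t\Sigma_2t^\top)^l]$. Integrating over $u$ and $v$ shows that the spike has cumulant series
$$-\tfrac12\log\det\big(I-\tfrac\rho n\Sigma_1t\Sigma_2t^\top\big)=\sum_{l\ge1}\frac{\rho^l}{2l}T_l.$$
Fix a small $\varepsilon>0$, and put
$$k_0=\lfloor(1-\varepsilon)\log n/\log\rho\rfloor,\qquad k_1=\lceil(1+\varepsilon)k\rceil.$$
Choose $V$ by applying the Lemma to $K=-\sum_{l\le k_0}\rho^lT_l/(2l)$ and $\Lambda=n^{1-\varepsilon/2}$. This is allowed because $\|K\|_\Lambda\le n^{-\varepsilon/3}$. Through degree $J$, the moment series of $X_1$ is then $e^{\|t\|_F^2/2}H_1$, where
$$H_1=\exp\Big(\sum_{l>k_0}\frac{\rho^l}{2l}T_l\Big).$$

Let $X$ equal $X_1$ with probability $p$, and otherwise the matrix that the Lemma provides for
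$$K_0=\Big[\log\Big(1-\frac p{1-p}(H_1-1)\Big)\Big]_{\le2k_1}.$$
Take $\varepsilon$ and $\rho-\rho_m(z)$ small enough, and choose $p$ as follows.

- If $\lambda<1$, then $k_1\le k_0$. Take $p=1$, so that no second matrix is needed.
- If $1\le\lambda<2$, then $k_1\le2k_0$, so $K_0$ contains only single loops. Take $p=n^{1-\varepsilon}\rho^{-k_1}$ and $\Lambda=n^{1-\varepsilon/2}$.
- If $\lambda>2$, each term of $K_0$ has at most $r_0=O(1)$ loops. Take $p=n^{-\varepsilon}\rho^{-k_1}$ and $\Lambda=n^{\varepsilon/(2r_0)}$.

In the last two cases $p\to0$, and $K_0$ has $k^{O(1)}$ terms with coefficients $O(p\rho^{k_1})$. Hence $\|K_0\|_\Lambda\le n^{-\varepsilon/3}$, and the Lemma applies.

Through degree $J$, the moment series of $X$ is $e^{\|t\|_F^2/2}H$, where
$$H=pH_1+(1-p)e^{K_0}=1+(\text{terms of degree}>2k_1).$$
So, given the other factors, $X$ has exactly Gaussian moments up to degree $2k_1$. By (10), it produces an outlier with probability at least $p(1-o(1))$.

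**Step 6: from moments to exact independence.** Expand ${:}[H]_{\le J}{:}$ in Hermite monomials, and let $\ell$ be the sum of the terms that involve at most $2k$ distinct entries. For every polynomial $P$ of degree at most $J$ in at most $2k$ entries,
$$\mathbb EP(X)=\mathbb E[P(Z)\ell(Z)].\tag{11}$$
We first show that
$$\|\ell(Z)-1\|_2\le e^{-c\log^2n}.\tag{12}$$

The part of $H$ of degree $d>2k_1$ is a combination of products of $q\le d/(2k_0)$ loops $T_l$. Its coefficients have absolute sum at most $2(4\rho)^{d/2}$. To see this, replace $T_l$ by $(4\rho)^{-l}$ and all coefficients in the defining series by their absolute values.

Expand one such product as a sum over sequences of $d$ entries. Since $\operatorname{tr}\Sigma_1^2=\operatorname{tr}\Sigma_2^2=n$, the squared coefficients form a probability law. Under it, the pairs of indices at different corners are independent, and each index takes any given value with probability at most $B^2/n$.

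Reveal the entries in order around each loop. Every entry except the last of its loop involves a fresh corner. It therefore repeats an earlier entry with conditional probability at most $B^2J/n$. If there are at most $2k$ distinct entries, there are at least $d-2k-q\ge\varepsilon d/3$ such repeats.

The squared $L^2$ norm of a Wick polynomial of degree $d$ is at most $d!$ times the sum of these squared coefficients. Thus
$$\|\ell(Z)-1\|_2\le\sum_{2k_1<d\le J}2(8\rho J)^{d/2}(B^2J/n)^{\varepsilon d/6},$$
which proves (12).

Next we round the entries. Fix $\sigma>0$ and partition $\mathbb R$ into finitely many intervals. Label $x$ by the interval containing $x+\chi/B_0$, where $\chi$ has the Fejér density, whose Fourier transform is supported in $[-1,1]$. The probability $h_a(x)$ of the label $a$ satisfies $|h_a^{(r)}|\le B_0^r$, by Bernstein's inequality.

Given the label, draw $x'$ from the conditional law of a standard Gaussian having that label. If $x$ is standard Gaussian, so is $x'$. Choose the partition and $B_0$ so that $\mathbb E(x-x')^2\le\sigma^2$ in that case. Apply the procedure independently to all entries of $X$ and $Z$, obtaining $X'$ and $Z'$.

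Consider a function $\phi(x)=\prod_{e\in A}x_e^{r_e}h_{a_e}(x_e)$ with $|A|\le2k$ and $\sum r_e\le2k$. Replace $\prod h_{a_e}$ by its Taylor polynomial of degree $J-2k-1$. The error is at most
$$\frac{B_0^{J-2k}\big(1+\sum_{e\in A}|x_e|\big)^J}{(J-2k)!}.$$
By (11) and (12), both $\mathbb EX_e^J$ and $\mathbb E[Z_e^J|\ell(Z)|]$ are at most $2(2J)^{J/2}$. Applying (11) to the polynomial part yields
$$\big|\mathbb E\phi(X)-\mathbb E[\phi(Z)\ell(Z)]\big|\le(Ck/\sqrt J)^J\le e^{-J}.\tag{13}$$
This error remains negligible for combinations of such functions whose coefficients have absolute sum $e^{O(\log^2n)}$. We use it twice.

*First, rounding preserves the outlier.* The entries of $Z-Z'$ are i.i.d., symmetric and sub-Gaussian, with variance at most $\sigma^2$. By [Gem80], its norm is at most $(2\sigma+o(1))\sqrt n$ with high probability. Truncation at $\log^2n$ and Talagrand's convex concentration inequality [Led01] give
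$$\mathbb P(\|Z-Z'\|>3\sigma\sqrt n)\le e^{-c\log^4n}.$$
Using the Frobenius norm on this event, we get $\mathbb E\|Z-Z'\|^{4k}\le(4\sigma\sqrt n)^{4k}$.

The conditional expectation of $\operatorname{tr}[((X-X')(X-X')^\top)^k]$ given $X$ is a combination of the above kind. Hence (12), (13) and Cauchy–Schwarz give
$$\mathbb E\|X-X'\|^{2k}\le3n(4\sigma\sqrt n)^{2k}.$$
Thus $\mathbb P(\|X-X'\|>C_1\sigma\sqrt n)=o(p)$ for a constant $C_1$ that does not depend on $\sigma$. Taking $\sigma$ small compared with $c_0$ in (10), we obtain
$$\mathbb P\big(s_1^2(LX'R/\sqrt n)\ge z\big)\ge p(1-o(1)).\tag{14}$$

*Second, the labels can be made exactly $2k$-wise independent.* Let $\pi_X$ and $\pi$ be the laws of the labels of $X$ and $Z$. Let $F$ be a sum of functions of $2k$ labels each. Expanding $F$ in an orthonormal product basis and using (12) and (13) gives
$$|\pi_X(F)-\pi(F)|\le e^{-c\log^2n}\|F\|_{L^2(\pi)}.$$
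Hypercontractivity on a fixed finite alphabet gives $\|F\|_{L^2(\pi)}\le C^k\|F\|_{L^1(\pi)}$ [OD14, Chapter 10].

By the Hahn–Banach theorem, there is a function $g$ with $|g|\le\eta=o(1)$ such that $\pi_X(F)-\pi(F)=\pi(gF)$ for all such $F$. Choosing $g$ of least $L^2$ norm makes it measurable in the other factors. Then
$$\pi^*=\frac{\pi_X+(\eta-g)\pi}{1+\eta}$$
is a probability law that agrees with $\pi$ on every set of $2k$ labels.

Draw labels from $\pi^*$, resample the entries as above, and divide by $\sqrt n$ to obtain $\mathbf W_i$. Given the other factors, any $2k$ of its entries are independent centred Gaussians of variance $1/n$. The tuple is therefore $k$-Gaussian.

Since $\pi^*\ge\pi_X/(1+\eta)$, the bound (14) holds for $\mathbf W$ as well. Letting $\varepsilon\downarrow0$ and $\rho\downarrow\rho_m(z)$ completes the proof of (1).

If $\lambda>2$, the probabilities in (1) are summable, and the Borel–Cantelli lemma applies. If $\lambda<2$, choose $z'>z$ with $w\log\rho_m(z')<2$, and take the examples for $z'$ independently for different $n$. Their outlier probabilities are not summable, so almost surely $s_1^2(\mathbf W)\ge z'$ infinitely often. ∎

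### Proof of Theorem 2

For the lower bounds, repeat Steps 4 and 5 with $\Sigma_1=\Sigma_2=I$, and put $\mathbf W_i=X/\sqrt n$. The construction no longer refers to the other factors, so all factors are independent. All loops are orthogonally invariant, and hence so is the law of $X$. Equations (8) and (9) now give $\alpha_1\alpha_2=\zeta_1\zeta_2\psi^2/z=1/\theta$. Thus $\theta$ takes the place of $\rho_m(z)$.

For the upper bounds, fix $m<\theta'<\theta$ and put $y=(1+\theta')^2/\theta'>4$, so that $\rho_1(y)=\theta'$. Step 2 used only moments, so its case $m=1$ bounds each $\mathbb P(s_1^2(\mathbf W_i)\ge y)$. Since we may let $\theta'\uparrow\theta$, it suffices to show that, for every $A$,
$$\mathbb P\big(s_1^2(\mathbf W)\ge z,\ \max_is_1^2(\mathbf W_i)<y\big)=O(n^{-A}).\tag{15}$$

For large $n$, each fixed central moment of $\operatorname{tr}(\mathbf W_i\mathbf W_i^\top)^r$ equals its Gaussian value, which is bounded. Outside an event of probability $O(n^{-A})$, the squared singular values of each factor therefore have empirical law in any prescribed neighbourhood of $\mu_1$.

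Choose a continuous non-decreasing $h:\mathbb R\to[0,\sqrt y]$ that equals $\sqrt y$ near $2$. Require also that, on $[-2,2]$, $h^2$ strictly exceeds the increasing map taking the semicircle law to $\mu_1$. The image $\nu$ of the semicircle law under $h^2$ can be made arbitrarily close to $\mu_1$.

Condition on singular values of the factors that satisfy the two restrictions above. Let $G_1,\dots,G_m$ be independent normalised GOE matrices. With probability $1-o(1)$, the ordered eigenvalues of $h(G_i)$ dominate the singular values of $\mathbf W_i$.

If $0\le D\le D'$ are diagonal, then $D$ is an average of sign changes of $D'$. Jensen's inequality and invariance therefore bound the conditional mean of $s_1(\mathbf W)$ by
$$\mathbb E\|h(G_1)\cdots h(G_m)\|+o(1).$$
By strong convergence of GOE matrices [Sch05], this tends to $(\max\operatorname{supp}\nu^{\boxtimes m})^{1/2}$.

We check that this limit is less than $\sqrt z$ when $\nu$ is close to $\mu_1$. Fix $\theta'<\theta''<\theta$, and let $\chi_\nu$ be the inverse of
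$$\Psi_\nu(\zeta)=\int\frac{x\zeta}{1-x\zeta}\,d\nu(x).$$
As $\nu\to\mu_1$, the functions $\Psi_\nu$ converge locally uniformly in $|\zeta|<1/y$, and $\Psi_{\mu_1}(1/y)=1/\theta'$. Hence $\chi_\nu(s)\to s/(1+s)^2$ uniformly on a complex neighbourhood of $[0,1/\theta'']$.

Multiplicativity of the $S$-transform shows that the local inverse of $\Psi_{\nu^{\boxtimes m}}$ is
$$\chi_\nu(s)^m\Big(\frac{1+s}s\Big)^{m-1}\longrightarrow\frac s{(1+s)^{m+1}}.$$
The limit has positive derivative on $[0,1/\theta'']$ and exceeds $1/z$ at the right endpoint. Thus $\Psi_{\nu^{\boxtimes m}}$ continues analytically along the positive axis beyond $1/z$. Its Taylor coefficients are non-negative, so Pringsheim's theorem gives $\max\operatorname{supp}\nu^{\boxtimes m}<z$.

Given the singular values, $s_1(\mathbf W)$ is a $C$-Lipschitz function of $m-1$ independent Haar orthogonal matrices. Their determinants do not affect its law, since sign changes commute with diagonal matrices. Concentration on $SO(n)^{m-1}$ [Led01] now bounds the conditional probability of $s_1^2(\mathbf W)\ge z$ by $e^{-cn}$. This proves (15), and hence (1).

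If $w\ge2/\log m$, then $w\log\theta>2$ for every $z>u_m$, so $\varlimsup s_1^2(\mathbf W)\le u_m$ almost surely. Each fixed moment of the empirical law of $\mathbf W\mathbf W^\top$ eventually has its Gaussian mean and variance $O(n^{-2})$. That law therefore converges almost surely to $\mu_m$, which gives $\varliminf s_1^2(\mathbf W)\ge u_m$.

If $w<2/\log m$, some $z>u_m$ has $w\log\theta<2$. Examples taken independently for different $n$ then reach $z$ infinitely often, almost surely. ∎

**Remark.** The Chebyshev polynomials of $[0,u_m]$ grow at $z$ at the rate $r>1$ given by $(r+1)^2/(4r)=z/u_m$. This equals $\rho_1(z)$ when $m=1$.

For $m\ge2$, write $\rho=\rho_m(z)$ and take $i,j$ as in Step 4. Cauchy–Schwarz gives $\sqrt{ij}\,(\rho+1)\le\theta+1$, so (2) implies $\frac{\rho-1}{\rho+1}\ge\frac{\theta-m}{\theta+1}$. Hence
$$\frac d{d\theta}\log\frac{(\rho+1)^2}{4\rho}=\frac{\rho-1}{2(\rho+1)}\Big(\frac1{\theta+1-i}+\frac1{\theta+1-j}\Big)>\frac{\theta-m}{\theta(\theta+1)}=\frac{d\log z}{d\theta}.$$
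Integrating from $\theta=m$ shows that $\rho_m(z)>r$ for every $z>u_m$.
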